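# The Price of Nonconvex Clients in Recursion-Based Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The recursion-based algorithm FedRecu corrects client drift and converges at rate $o(1/K)$ in the number $K$ of rounds when every client's loss is convex. Drift correction is meant to make clients follow the global gradient, and gradient descent needs only the global loss to be convex. We ask whether this weaker condition is enough for FedRecu. It is enough for $\tau\le2$ local updates per round, but not for any $\tau\ge3$.

Let $L$ be the smoothness constant, $\delta$ the second-order dissimilarity of the clients, and $D$ the initial distance to a solution. Under every sufficiently small constant stepsize $\alpha$, the worst-case error with exact gradients decays as $K^{-1+\Theta((\alpha\tau\delta)^4)}$. When the constant stepsize is tuned to $K$, the worst-case error is
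$$\Theta\Big(\big(L/\tau+\delta(\log K)^{1/4}\big)D^2/K\Big).$$
A linear warm-up removes the logarithm without storing or transmitting another vector. If $K$ is not known in advance, then within the analyzed stepsize range a rate $\varphi(K)/K$ with $\varphi$ nondecreasing is attainable exactly when $\sum_k 1/(k\varphi(k)^4)<\infty$.

## 1 Introduction

Federated learning saves communication by letting clients take several local steps between exchanges with a server (McMahan et al., 2017). Under heterogeneous data, these steps pull each client toward its own minimizer. SCAFFOLD (Karimireddy et al., 2020) and FedLin (Mitra et al., 2021) cancel this drift with auxiliary variables. FedRecu (Liu et al., 2026a) cancels it with a two-step recursion that stores only the current and previous models.

Liu et al. (2026a) prove two results for exact gradients. If every local loss is convex, the optimality gap after $K$ rounds is $o(1/K)$. With no convexity at all, the global loss still decreases in every round, and the average squared gradient norm is $O(1/K)$. Between these lies the case of a convex global loss with nonconvex local losses. It arises, for example, in shift-and-invert eigenvector computation (Garber et al., 2016), where a shift can dominate the pooled covariance matrix without dominating each local one.

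One might expect the convex rate to survive in this case. The monotonicity behind the $o(1/K)$ result still holds, and FedRecu approaches centralized gradient descent as its stepsize shrinks. We show that the rate does not survive, and we determine what replaces it. The contributions are as follows.

- **Loss of the $O(1/K)$ Rate.** For every $\tau\ge3$ and every constant stepsize in the analyzed range, however small, the worst-case exponent is $1-\Theta((\alpha\tau\delta)^4)$ (Theorem 3). The lower bound uses two clients and dimension $O(\log K)$. In a Hilbert space, one fixed problem violates $O(1/K)$.
- **Tight Rate after Tuning.** The best constant stepsize has worst-case error of order $(L/\tau+\delta(\log K)^{1/4})D^2/K$. Diminishing stepsizes in the analyzed range do no better (Theorem 4).
- **Provable Benefit of Warm-Up.** A linearly increasing stepsize attains $O((L/\tau+\delta)D^2/K)$. It therefore beats every constant stepsize by an unbounded factor (Theorem 4).
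- **Exact Criterion for Unknown Horizons.** A convergence test for a series decides which rates one schedule can guarantee for all $K$ (Theorem 5).

## 2 Preliminaries

**Notations.** The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The $l$-th entry of $x$ is $[x]_l$, and $e_l$ is the $l$-th coordinate vector. The letters $c$ and $C$ denote positive universal constants that may change from line to line. They depend on no problem or algorithm parameter.

### 2.1 Problem Setting

We consider
$$\min_{x\in\mathbb R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x) \tag{1}$$
under the following assumptions.

**Assumption 1.** *Each $f_i$ is $L$-smooth, that is, $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2.** *The global loss $f$ is convex and has a minimizer. The $f_i$ need not be convex.*

**Assumption 3.** *Each $h_i=f_i-f$ is $\delta$-smooth, where $0<\delta\le 2L$.*

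Assumption 3 is the usual second-order similarity condition. It is no restriction, because Assumption 1 implies it with $\delta=2L$. We write $x^*$ for the minimizer closest to the initial model $x_0$, and set $f^*=f(x^*)$ and $D=\|x_0-x^*\|$.

## 3 Main Results

Section 3.1 explains why the third local update matters, and Section 3.2 states the algorithm with round-dependent stepsizes. Section 3.3 bounds the error for general stepsize schedules. Section 3.4 derives the tight rates.

### 3.1 Mechanism of the Slowdown

Round $k$ of FedRecu starts from a common model $x_k$ and is equivalent to
$$x_i^0=x_k,\qquad x_i^{j+1}=x_i^j-\alpha_k\big(\nabla f_i(x_i^j)-\nabla f_i(x_k)+\nabla f(x_k)\big),\qquad x_{k+1}=\frac1N\sum_{i=1}^N x_i^\tau, \tag{2}$$
where $0\le j<\tau$. This is also a round of uncompressed FedLin with equal local steps, so all our results apply to that method.

The iterate $x_i^1$ is the same for all clients, and the correction terms average to zero. For $\tau\le2$, a round is therefore exactly $\tau$ steps of gradient descent on $f$, and convexity of the clients is irrelevant.

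For $\tau=3$ and quadratic losses with Hessians $H_i$ of mean $H$, a round equals three gradient steps plus the term
$$-\frac{\alpha_k^3}{N}\sum_{i=1}^N(H_i-H)^2\,\nabla f(x_k).$$
This is a preconditioner of relative size $(\alpha_k\delta)^2$. With nonconvex clients it can be nonzero even where $f$ is affine, and with nonquadratic clients it can change along the trajectory. Our lower bound uses both facts to push the model away from the solution set while the loss decreases.

### 3.2 Algorithm Descriptions

Changing the stepsize between rounds requires one scalar factor in FedRecu.

---
**Algorithm 1** FedRecu with stepsizes $\alpha_0,\alpha_1,\ldots>0$ and period $\tau\ge2$

**Initialization:** $x_i(0)=x_0$ and $x_i(1)=x_0-\alpha_0\nabla f(x_0)$.

**For** $t=1,2,\dots$, set $k=\lfloor t/\tau\rfloor$ and $g_i(t)=\nabla f_i(x_i(t))-\nabla f_i(x_i(t-1))$.

- **If** $t \bmod \tau=0$, the server averages $w_i=x_i(t-1)+\alpha_{k-1}g_i(t)$ to obtain $\bar w$. Each client sets $x_i(t+1)=x_i(t)+\frac{\alpha_k}{\alpha_{k-1}}(x_i(t)-\bar w)$.
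- **Otherwise**, each client forms $v_i=2x_i(t)-x_i(t-1)-\alpha_kg_i(t)$. It sets $x_i(t+1)$ to the server average $\bar v$ if $(t+1)\bmod\tau=0$, and to $v_i$ if not.
---

For a constant stepsize, this is the algorithm of Liu et al. (2026a), counted from its first common iterate. Their equivalence with (2), where $x_k=x_i(k\tau)$, extends by induction. If round $k$ begins with the step $-\alpha_k\nabla f(x_k)$, the recursion telescopes to (2). Averaging the last local step gives $x_{k+1}-\bar w=-\alpha_k\nabla f(x_{k+1})$. Hence round $k+1$ begins with the step $-\alpha_{k+1}\nabla f(x_{k+1})$.

Define
$$\eta_k=\tau\alpha_k,\qquad S_k=\sum_{l<k}\eta_l,\qquad \bar\eta=\min\Big\{\frac{\tau}{2L},\frac1\delta\Big\}.$$
A schedule is **admissible** if $\eta_k\le\bar\eta$ for all $k$. This range contains the range $\alpha\le 8/(17\tau L)$ that Liu et al. (2026a) allow for nonconvex clients.

For given $L$, $\delta$, $\tau$ and a given schedule, let $\mathcal E_K$ be the supremum of $f(x_K)-f^*$ over all $n$, all $N$, and all problems satisfying Assumptions 1–3 with $D\le1$. By scaling, the worst-case error for a general $D$ is $\mathcal E_KD^2$.

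### 3.3 Convergence Analysis under General Stepsizes

**Theorem 1 (Upper Bound).** *For every admissible schedule and every $K\ge1$,*
$$\mathcal E_K\le\frac{C}{S_K}\exp\Big(\frac34\Lambda_K\Big),\qquad\text{where}\quad\Lambda_K=\sum_{k=0}^{K-1}(\delta\eta_k)^4\frac{\eta_k}{S_{k+1}}.$$
*If every $f_i$ is convex, then $f(x_K)-f^*\le CD^2/S_K$.*

*Proof.* See Appendix B. □

The next theorem shows that an exponential factor with the same fourth power is necessary.

**Theorem 2 (Lower Bound).** *Let $\tau\ge3$ and $K\ge1$, and suppose that $\delta\eta_k\le8$ for all $k<K$. Then*
$$\mathcal E_K\ge\frac{c}{S_K+1/L}\exp(cI_K),\qquad\text{where}\quad I_K=\sum_{k=1}^K\frac{\sigma_k^4}{k},\quad \sigma_k=\frac{\delta S_k}{k}.$$
*A problem with two clients and dimension at most $2+\log_8K$ has at least this error.*

*Proof.* See Appendix D. □

**Remark 1.** In the hard problem, each $f_i+\frac\delta8\|\cdot\|^2$ is convex, and $\delta$ can be any number in $(0,2L]$. Thus arbitrarily slight nonconvexity of the clients is enough to lose the $O(1/K)$ rate.

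### 3.4 Tight Convergence Rates

**Theorem 3 (Fixed Stepsize).** *Let $\tau\ge3$, let $\alpha$ be an admissible constant stepsize, and set $\varepsilon=\alpha\tau\delta$. For all $K\ge1$,*
$$\frac{c\,K^{c\varepsilon^4}}{\alpha\tau K+1/L}\le\mathcal E_K\le\frac{C\,K^{3\varepsilon^4/4}}{\alpha\tau K}.$$
*Moreover, there is a two-client problem on the Hilbert space $\ell^2$, satisfying Assumptions 1–3, for which*
$$\limsup_{K\to\infty}K^{1-c\varepsilon^4}\big(f(x_K)-f^*\big)=\infty.$$

**Theorem 4 (Known Horizon).** *Let $\tau\ge3$ and $K\ge2$. The following hold up to universal constant factors.*

*(a) The infimum of $\mathcal E_K$ over all constant stepsizes $\alpha>0$ is*
$$\Theta\Big(\frac{L/\tau+\delta(\log K)^{1/4}}{K}\Big).$$
*The infimum over all nonincreasing admissible schedules has the same order.*

*(b) The infimum of $\mathcal E_K$ over all admissible schedules is $\Theta((L/\tau+\delta)/K)$. The linear warm-up $\eta_k=\bar\eta\,(k+1)/K$ attains this order.*

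The warm-up depends on $K$. The last theorem shows that this dependence cannot be removed.

**Theorem 5 (Unknown Horizon).** *Fix $L$, $\delta$ and $\tau\ge3$, and let $\varphi$ be positive and nondecreasing. An infinite admissible schedule with $\mathcal E_K=O(\varphi(K)/K)$ exists if and only if*
$$\sum_{k=1}^\infty\frac1{k\,\varphi(k)^4}<\infty.$$

*Proofs of Theorems 3–5.* See Appendix E. □

**Remark 2.** No single admissible schedule attains $O((\log K)^{1/4}/K)$ for all $K$, although a tuned constant stepsize attains it for each $K$. For every $\gamma>1/4$, a single schedule attains $O((\log K)^{\gamma}/K)$.

**Remark 3.** The lower bounds concern the iteration (2) with predetermined stepsizes. Other methods, such as accelerated gradient descent run by the server, are not subject to them. We make no claim about the asymptotic rate on one fixed finite-dimensional problem. The constants are not optimized, and the constant $c$ in Theorem 2 is very small, so the results do not predict the size of the effect in practice.

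## 4 Comparisons with Existing Works

**Table 1:** Guarantees on the optimality gap for drift-corrected local methods with exact gradients. The last four rows are tight for $\tau\ge3$.

| Result | Convexity | Stepsize | Optimality gap |
|---|---|---|---|
| Mitra et al. (2021) | every $f_i$ | constant | $O(1/K)$ |
| Liu et al. (2026a;b) | every $f_i$ | constant | $o(1/K)$ |
| Jiang et al. (2024), DANE+ | every $f_i$ | proximal local problems | $O(\delta D^2/K)$ |
| Theorem 3 | $f$ only | fixed | $K^{-1+\Theta((\alpha\tau\delta)^4)}$ |
| Theorem 4(a) | $f$ only | best constant | $\Theta((L/\tau+\delta(\log K)^{1/4})D^2/K)$ |
| Theorem 4(b) | $f$ only | warm-up | $\Theta((L/\tau+\delta)D^2/K)$ |
| Theorem 5 | $f$ only | independent of $K$ | $O(\varphi(K)/K)$ iff $\sum_k\frac1{k\varphi(k)^4}<\infty$ |

### 4.1 Weaker Convexity Assumptions

Strongly convex sums of nonconvex functions have been studied for randomized finite-sum methods (Shalev-Shwartz, 2016; Allen-Zhu & Yuan, 2016) and for decentralized methods (Ye et al., 2023). Linear convergence survives in those settings. Dai & Yan (2026) analyze federated methods with convex clients and a strongly convex average. Tovmasyan et al. (2026) give sharp rates for SCAFFOLD under Hessian similarity, with bounds stated through the initial objective gap.

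In our setting, the descent inequality of Liu et al. (2026a) yields an $O(1/K)$ bound if $D$ is replaced by the largest distance from the initial sublevel set to the solution set. That distance is not controlled by $D$ and can be infinite. To our knowledge, neither the bounds in terms of $D$ nor the failure of $O(1/K)$ were known.

### 4.2 Proof Techniques

The upper bound uses a standard potential function (see Bansal & Gupta, 2019). Its convex-client case is close to the analysis of Jiang et al. (2024). It also uses the fact that averaging cancels the first-order effect of dissimilarity, which Shamir et al. (2014) observed for DANE on quadratics. What remains acts like a relative gradient error. Berahas et al. (2026) note that the usual telescoping analysis for convex functions appears to tolerate such errors poorly.

The lower bound uses Huber functions, which are classical hard instances for gradient descent (Drori & Teboulle, 2014), and the extension theorem of Wells (1973). The new step is to make the exact local iterates of two fixed smooth losses produce harmful errors on every time scale.

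## 5 Conclusion

Convexity of the individual clients is essential to the dimension-free convex rate of FedRecu as soon as a round has three local updates. When only the global loss is convex, a fixed stepsize loses a power of $K$, and a tuned one loses a factor of order $(\log K)^{1/4}$. Warm-up restores $O(1/K)$, but only if the number of rounds is known. The exact constant in the exponent of Theorem 3 remains open.

## A Supporting Lemma for the Proof of Theorem 1

Write $F_k=f(x_k)-f^*$ and $R_k=\|x_k-x^*\|$. Fix a round $k$ of an admissible schedule, and abbreviate $x=x_k$, $\alpha=\alpha_k$, $\eta=\eta_k$ and $\varepsilon=\delta\eta$. Thus $\alpha L\le1/2$ and $\varepsilon\le1$. Define
$$m_i=\max_{0\le j\le\tau}\|x_i^j-x\|,\qquad m^2=\frac1N\sum_{i=1}^Nm_i^2.$$

**Lemma 1.** *We have $m\le6R_k$ and*
$$F_{k+1}\le F_k-\frac{m^2}{4\eta}, \tag{3}$$
$$R_{k+1}^2\le R_k^2-2\eta F_{k+1}+4\varepsilon m^2+\varepsilon^2mR_k. \tag{4}$$
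*If every $f_i$ is convex, then (4) holds without its last term.*

*Proof.* Client $i$ runs gradient descent on
$$\phi_i(z)=f(z)+h_i(z)-h_i(x)-\langle\nabla h_i(x),z-x\rangle.$$
This function differs from $f_i$ by an affine function, so it is $L$-smooth. Also $\phi_i(x)=f(x)$, and $|\phi_i-f|\le\delta m_i^2/2$ at every local iterate of client $i$.

Smoothness gives $\phi_i(x_i^{j+1})\le\phi_i(x_i^j)-\frac3{4\alpha}\|x_i^{j+1}-x_i^j\|^2$. By the Cauchy–Schwarz inequality, the squared step lengths sum to at least $m_i^2/\tau$. Hence, for $0\le j\le\tau$,
$$f(x_i^\tau)\le f(x)-\frac{3m_i^2}{4\eta}+\frac{\delta m_i^2}2,\qquad f(x_i^\tau)\le f(x_i^j)+\delta m_i^2. \tag{5}$$
Averaging the first inequality and using convexity of $f$ proves (3).

Let $T=\mathrm{Id}-\alpha\nabla f$. This map is nonexpansive and fixes $x^*$. Put $z^j=T^j(x)$ and $b_i^j=\nabla h_i(x_i^j)-\nabla h_i(x)$. Since $x_i^{j+1}=T(x_i^j)-\alpha b_i^j$,
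$$\|x_i^j-z^j\|\le\alpha\delta\sum_{l<j}\|x_i^l-x\|\le j\alpha\delta m_i. \tag{6}$$
We have $\|z^j-x\|\le2R_k$. The first inequality in (6) then gives, by induction,
$$\|x_i^j-x\|\le2R_k(1+\alpha\delta)^j\le6R_k.$$
Thus $m\le6R_k$. Because $\sum_ih_i\equiv0$, (6) also gives
$$\Big\|\frac1N\sum_ib_i^j\Big\|=\Big\|\frac1N\sum_i\big(\nabla h_i(x_i^j)-\nabla h_i(z^j)\big)\Big\|\le j\alpha\delta^2m. \tag{7}$$

Convexity and smoothness of $f$ imply
$$f(x_i^{j+1})-f^*\le\langle\nabla f(x_i^j),x_i^{j+1}-x^*\rangle+\tfrac L2\|x_i^{j+1}-x_i^j\|^2.$$
Using this and $|\langle b_i^j,x_i^{j+1}-x\rangle|\le\delta m_i^2$, we obtain
$$\begin{aligned}\|x_i^{j+1}-x^*\|^2&=\|x_i^j-x^*\|^2-2\alpha\langle\nabla f(x_i^j)+b_i^j,x_i^{j+1}-x^*\rangle-\|x_i^{j+1}-x_i^j\|^2\\&\le\|x_i^j-x^*\|^2-2\alpha\big(f(x_i^{j+1})-f^*\big)-2\alpha\langle b_i^j,x-x^*\rangle+2\alpha\delta m_i^2.\end{aligned}$$
Sum over $j<\tau$ and average over $i$. By (5) and convexity, the function values contribute at most $-2\eta F_{k+1}+2\varepsilon m^2$. By (7), the inner products contribute at most $\varepsilon^2mR_k$. The last terms contribute $2\varepsilon m^2$. Convexity of the squared norm now gives (4).

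If $f_i$ is convex, then so is $\phi_i$. The same computation applied to $\phi_i$ gives
$$\|x_i^\tau-x^*\|^2\le R_k^2-2\eta\big(\phi_i(x_i^\tau)-\phi_i(x^*)\big).$$
The $\phi_i$ average to $f$, and $\phi_i(x_i^\tau)\ge f(x_i^\tau)-\delta m_i^2/2$. Hence $R_{k+1}^2\le R_k^2-2\eta F_{k+1}+\varepsilon m^2$. □

## B Proof of Theorem 1

Let $V_k=R_k^2+2S_kF_k$, so that $V_0=D^2$. In the notation of Appendix A, Lemma 1 gives
$$V_{k+1}\le V_k-\Big(\frac{S_k}{2\eta}-4\varepsilon\Big)m^2+\varepsilon^2mR_k. \tag{8}$$

Suppose first that $S_k\ge26\eta_k$. Then the bracket is at least $S_{k+1}/(3\eta_k)$. Maximizing over $m$ and using $R_k^2\le V_k$ yields
$$V_{k+1}\le\Big(1+\frac34(\delta\eta_k)^4\frac{\eta_k}{S_{k+1}}\Big)V_k. \tag{9}$$

Suppose instead that $S_k<26\eta_k$. Then (8) and $m\le6R_k$ give $V_{k+1}\le(1+150\,\delta\eta_k)V_k$. If $k'$ is the last such round before $K$, the sum of $\delta\eta_k$ over these rounds is at most $\delta S_{k'+1}\le27\delta\eta_{k'}\le27$. Together, these rounds multiply $V$ by at most a universal constant.

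It follows that $2S_KF_K\le V_K\le CD^2\exp(\frac34\Lambda_K)$. For convex clients the last term of (8) is absent, so (9) improves to $V_{k+1}\le V_k$. This proves both claims. □

## C Supporting Lemmas for the Proof of Theorem 2

Throughout this appendix, $\tau\ge3$ and $\delta\eta_k\le8$ for $k<K$. In particular, $\sigma_k\le8$. We first divide the rounds into phases. We then construct a trajectory using a different quadratic perturbation in each round. Finally, we show that one fixed smooth perturbation generates the same trajectory.

### C.1 Phases

**Lemma 2.** *There are an integer $0\le B\le\log_8K$ and indices $0=k_0<k_1<\dots<k_{B+1}=K$ with the following properties. Set*
$$T_b=S_{k_b},\quad\beta_b=10^{-8}\sigma_{k_b}^2\quad(1\le b\le B),\qquad T_{B+1}=S_K+4/L,\quad\beta_{B+1}=1.$$
*Then, for $1\le b\le B$,*
$$T_b\ge\frac8\delta,\qquad T_{b+1}\ge8T_b,\qquad\frac{\beta_{b+1}}{T_{b+1}}\le\frac{\beta_b}{4T_b}. \tag{10}$$
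*Moreover, $\sum_{b=1}^B\beta_b^2\ge cI_K-1$.*

*Proof.* Among the indices $k\le K$, let $\kappa_1$ be the first with $S_k\ge8/\delta$. Let $\kappa_{i+1}$ be the first with $S_k\ge8S_{\kappa_i}$, and continue for as long as such indices exist.

Before $\kappa_1$ we have $\sigma_k\le8/k$. From $\kappa_i$ until just before the next selected index, or until $K$ if there is none, we have $\sigma_k\le8\sigma_{\kappa_i}\kappa_i/k$. Since $\sum_{k\ge\kappa}k^{-5}\le2\kappa^{-4}$,
$$I_K\le2\cdot8^4\Big(1+\sum_i\sigma_{\kappa_i}^4\Big).$$

Replace the last selected index by $K$, or select only $K$ if none exists. Call the resulting list $\kappa_1<\dots<\kappa_J=K$. Since $S_K\le8K/\delta$, we have $J-1\le\log_8K$. Put $\gamma_i=10^{-8}\sigma_{\kappa_i}^2$ for $i<J$, and put $\gamma_J=1$. The replaced term is at most $8^4$, so $I_K\le C\sum_{i\le J}\gamma_i^2$.

Keep $i$ if $2^{-i}\gamma_i\ge2^{-j}\gamma_j$ for all $j>i$. In particular, $J$ is kept. If $i$ is discarded and $j$ is the next kept index, then $\gamma_i<2^{i-j}\gamma_j$. The kept indices therefore carry at least $3/4$ of $\sum_i\gamma_i^2$.

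Let $k_1,\dots,k_{B+1}$ be the kept $\kappa_i$. The last claim of the lemma follows. If two consecutive kept indices are $g\ge1$ positions apart, then $T_{b+1}\ge8^gT_b$ and $\beta_{b+1}\le2^g\beta_b$. This gives (10). □

**Phase $b$** consists of the rounds $k_{b-1}\le k<k_b$. Its *duration* is the sum of their $\eta_k$. For $b\le B$, the duration is at least $\max\{7T_b/8,\,8/\delta\}$. Also, $T_b\ge4/L$ for every $1\le b\le B+1$.

### C.2 The Global Loss and the Trajectory

Define
$$\rho_b=\prod_{l=1}^b(1+\beta_l^2)\quad(0\le b\le B),\qquad a_b=\frac{\beta_b\rho_{b-1}}{4T_b}\quad(1\le b\le B+1),$$
and let $a=(a_1,\dots,a_{B+1})$. For $b\le B$ we have $\beta_b\le1/2$, so (10) gives $a_{b+1}\le a_b/3$. Hence
$$\sum_{l>b}a_l\le a_b/2. \tag{11}$$

Write points as $(p,y)\in\mathbb R^{B+1}\times\mathbb R$. The global loss is
$$f(p,y)=\sum_{l=1}^{B+1}\int_0^{[p]_l}\min\{\max\{Ls/2,0\},a_l\}\,ds.$$
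It is convex, $(L/2)$-smooth, independent of $y$, and nondecreasing in each coordinate. The origin is a minimizer, and $f^*=0$. When $[p]_l\ge2a_l/L$, the $l$-th summand has slope $a_l$ and value $a_l([p]_l-a_l/L)$.

Define unit vectors with nonnegative entries by
$$\omega_B=e_{B+1},\qquad\omega_{b-1}=\frac{\beta_be_b+\omega_b}{\sqrt{1+\beta_b^2}}\quad(1\le b\le B).$$
The vector $\omega_b$ is supported on the coordinates $l>b$. Put $u_b=e_b-\omega_b$ for $1\le b\le B$, put $u_{B+1}=0$, and let $A_b=\langle u_b,a\rangle$. For $b\le B$, we have $\|u_b\|^2=2$, and (11) gives $a_b/2\le A_b\le a_b$.

Let $d=\delta/256$, so that $d\eta_k\le1/32$. Start from $x_0=(\omega_0,0)$, for which $D\le1$, and set $\psi_0=0$. Suppose that round $k$ lies in phase $b$ and starts at $x_k=(p_k,0)$. Run this round with the two losses $f+P_k$ and $f-P_k$, where
$$P_k(p,y)=y\big(\psi_k+s_kd\langle u_b,p-p_k\rangle\big). \tag{12}$$
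Here $s_k=1$ if $\psi_k\ge\psi_{k_{b-1}}$, and $s_k=-1$ otherwise.

The reflection $y\mapsto-y$ exchanges the two losses and fixes both $x_k$ and $\nabla f(x_k)$. The two clients' iterates are therefore mirror images, and their final average has the form $x_{k+1}=(p_{k+1},0)$. We complete the round by setting $\psi_{k+1}=\psi_k+s_kd\langle u_b,p_{k+1}-p_k\rangle$.

For $t=k\tau+j$ with $0\le j<\tau$, denote the two local iterates by $(p(t),\pm y(t))$. Let $\psi(t)$ be the value of $\partial_yP_k$ at these points. Averaging changes neither $p$ nor $\psi$.

**Lemma 3.** *The following hold in each phase $b$.*

*(i) Throughout the phase, including its endpoint, $[p]_l\ge\frac32a_lT_b$ for all $l\ge b$. In particular, $[\nabla_pf]_l=a_l$ for these $l$.*

*(ii) At each step $t=k\tau+j$ of the phase, $|y(t)|\le j\alpha_ka_b/2$ and*
$$p(t+1)=p(t)-\alpha_k\nabla_pf(p(t))-\mu(t)u_b,\qquad0\le\mu(t)\le\alpha_ka_b/2.$$

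*Proof.* We argue by induction over the steps. We also maintain that, on the coordinates $l\ge b$,
$$p=r_{b-1}\omega_{b-1}-\theta a-Qu_b\qquad\text{with}\quad r_{b-1}\ge\rho_{b-1}. \tag{13}$$
Here $\theta\le T_b$ is the sum of all local stepsizes used so far, $Q$ is the sum of the $\mu(t)$ so far in phase $b$, and $r_{b-1}$ is constant during the phase. Initially, (13) holds with $r_0=1$.

*Equation (13) and the earlier instances of (ii) imply (i).* For $l\ge b$,
$$[\omega_{b-1}]_l=\beta_l\prod_{i=b}^{\min\{l,B\}}(1+\beta_i^2)^{-1/2}.$$
Since $\beta_i\le1/2$ for $i\le B$, and since $T_l\ge8^{l-b}T_b$, it follows that
$$r_{b-1}[\omega_{b-1}]_l\ge\tfrac34\,2^{b-l}\beta_l\rho_{l-1}=3\cdot2^{b-l}a_lT_l\ge3a_lT_b.$$
The term $-\theta a$ subtracts at most $a_lT_b$. The term $-Qu_b$ is nonnegative on the coordinates $l>b$, and subtracts $Q\le a_bT_b/2$ on coordinate $b$. This proves (i), because $\frac32a_lT_b\ge2a_l/L$.

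*The instances of (i) up to the current step imply (ii) and preserve (13).* Fix a round and write $\alpha=\alpha_k$. On the coordinates $l\ge b$ and the coordinate $y$, the first client's $j$-th iterate is
$$(p_k-j\alpha a-q_ju_b,\ s_ky_j),$$
where $q_0=y_0=0$ and, by (2) and (12),
$$y_{j+1}=y_j+\alpha d\,(j\alpha A_b+2q_j),\qquad q_{j+1}=q_j+\alpha d\,y_j. \tag{14}$$
Both sequences vanish in phase $B+1$, and both are always nonnegative. If $q_l\le l\alpha A_b/2$ for all $l\le j$, then
$$y_j\le d\alpha^2j^2A_b\le j\alpha A_b/32.$$
Hence $\mu(t)=\alpha d\,y_j\le\alpha A_b/2$, which also gives the bound on $q_{j+1}$. This proves (ii) and preserves (13) within the phase.

*Passing to the next phase.* Let $b\le B$. From (14), $y_j\ge d\alpha^2A_b\binom j2$. Since $\tau\ge3$,
$$q_\tau\ge d^2\alpha^3A_b\binom\tau3\ge\frac{d^2a_b\eta_k^3}{54}.$$
Phase $b$ has at most $k_b$ rounds and duration at least $7T_b/8$. By Hölder's inequality, the final value $Q_b$ of $Q$ satisfies
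$$Q_b\ge\frac{d^2a_b}{54}\cdot\frac{(7T_b/8)^3}{k_b^2}=\frac{(7/8)^3}{54\cdot4\cdot256^2}\,\sigma_{k_b}^2\beta_b\rho_{b-1}\ge2\beta_b^2\rho_{b-1}.$$
Restrict (13) at the end of the phase to the coordinates $l\ge b+1$. It becomes $p=r_b\omega_b-\theta a$, where
$$r_b=\frac{r_{b-1}}{\sqrt{1+\beta_b^2}}+Q_b\ge\rho_{b-1}\big(1-\tfrac12\beta_b^2+2\beta_b^2\big)\ge\rho_b.$$
This is (13) at the start of phase $b+1$. □

### C.3 One Perturbation for All Rounds

We use the following extension theorem.

**Lemma 4 (Wells, 1973; see also Azagra et al., 2018).** *Let $M>0$, and consider finitely many triples $(X,H,G)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$. Suppose that every ordered pair of them satisfies*
$$H-H'-\tfrac12\langle G+G',X-X'\rangle\le\frac M4\|X-X'\|^2-\frac1{4M}\|G-G'\|^2.$$
*Then there is an $M$-smooth function $h:\mathbb R^n\to\mathbb R$ with $h(X)=H$ and $\nabla h(X)=G$ for every triple.*

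**Lemma 5.** *If $t<t'$ lie in different rounds, then*
$$|\psi(t)-\psi(t')|\le6d\,\|p(t)-p(t')\|,\qquad|y(t')|\le\|p(t)-p(t')\|.$$

*Proof.* Let $t$ lie in phase $b$. If $b=B+1$, both left-hand sides vanish, so assume that $b\le B$.

Among the steps in $[t,t')$, let $\ell_1$ be $a_b$ times the sum of the stepsizes in phase $b$. Let $\ell_2$ be $a_{b+1}$ times the sum of those in phase $b+1$. Put $\ell=\ell_1+\ell_2$.

By Lemma 3, coordinate $l$ decreases by at least $\alpha_ka_l$ in each step of phase $l$, and it never increases afterward. In each step of phase $b$, coordinate $b+1$ increases by at most $\alpha_ka_b/2$. Therefore
$$[p(t)-p(t')]_b\ge\ell_1,\qquad[p(t)-p(t')]_{b+1}\ge\ell_2-\ell_1/2.$$
Adding $3/2$ times the first inequality to the second, and applying the Cauchy–Schwarz inequality, gives
$$\ell\le2\|p(t)-p(t')\|. \tag{15}$$

In a step of phase $l$, the value of $\psi$ changes by $-s_kd(\alpha_kA_l+2\mu)$, whose magnitude is at most $2d\alpha_ka_l$. Within a round, $\psi$ thus moves monotonically by at most $16da_l/\delta$. The sign $s_k$ directs this motion toward the value that $\psi$ had at the start of the phase. Hence $\psi$ stays within $16da_l/\delta$ of that value throughout phase $l$.

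If $t'$ lies in phase $b$ or $b+1$, then $|\psi(t)-\psi(t')|\le2d\ell$. All earlier steps in the round of $t'$ belong to $[t,t')$, so Lemma 3(ii) gives $|y(t')|\le\ell/2$.

If $t'$ lies in a later phase, then $[t,t')$ contains all of phase $b+1$, and $b+1\le B$. Thus $\ell\ge8a_{b+1}/\delta$. By (11) and Lemma 3(ii),
$$|\psi(t)-\psi(t')|\le2d\ell+\frac{16d}\delta\sum_{l\ge b+2}a_l\le3d\ell,\qquad|y(t')|\le\frac{4a_{b+1}}\delta\le\frac\ell2.$$
In both cases, (15) completes the proof. □

**Lemma 6.** *There is a $(\delta/4)$-smooth function $h$ such that, for every $k<K$, $\nabla h=\nabla P_k$ at all points $(p(t),\pm y(t))$ with $k\tau\le t<(k+1)\tau$.*

*Proof.* To each such point $X=(p,y)$, assign the value and gradient of $P_k$:
$$H=y\psi,\qquad G=(s_kd\,y\,u_b,\ \psi),\qquad\text{where }\psi=\psi(t).$$
Take two of these triples and put $\Delta=\|X-X'\|$. We claim that
$$\|G-G'\|\le11d\Delta,\qquad\big|H-H'-\tfrac12\langle G+G',X-X'\rangle\big|\le12d\Delta^2. \tag{16}$$

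If both triples come from the same round, they come from one quadratic whose Hessian has norm at most $\sqrt2d$. The first bound follows, and the second left-hand side is zero.

Otherwise, by symmetry, let $X'$ belong to the later round. Lemma 5 gives $|\psi-\psi'|\le6d\Delta$ and $|y'|\le\Delta$. Hence $|y|+|y'|\le3\Delta$, and
$$\|G-G'\|\le(3\sqrt2+6)d\Delta\le11d\Delta.$$
Moreover,
$$H-H'-\tfrac12\langle G+G',X-X'\rangle=\tfrac12(y+y')(\psi-\psi')-\tfrac d2\langle s_kyu_b+s_{k'}y'u_{b'},\,p-p'\rangle.$$
Its magnitude is at most $(9+\frac32\sqrt2)d\Delta^2\le12d\Delta^2$. This proves (16).

Since $12+121/256\le16$, Lemma 4 applies with $M=64d=\delta/4$. □

## D Proof of Theorem 2

Take $f_1=f+h$ and $f_2=f-h$, with $f$ from Appendix C.2 and $h$ from Lemma 6. Both losses are $L$-smooth, because $L/2+\delta/4\le L$. Assumptions 2 and 3 hold, $D\le1$, and the dimension is $B+2\le2+\log_8K$.

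By Lemma 6 and induction over the steps, FedRecu on these two fixed losses follows the trajectory of Appendix C.2. Apply Lemma 3(i) at the end of phase $B+1$, and use $T_{B+1}\ge4/L$. This gives
$$f(x_K)-f^*\ge a_{B+1}\Big(\frac32a_{B+1}T_{B+1}-\frac{a_{B+1}}L\Big)\ge a_{B+1}^2T_{B+1}=\frac{\rho_B^2}{16(S_K+4/L)}.$$
Finally, $(1+s)^2\ge e^s$ on $[0,1]$. Lemma 2 therefore yields
$$\rho_B^2\ge\exp\Big(\sum_{b\le B}\beta_b^2\Big)\ge\exp(cI_K-1),$$
which completes the proof. □

## E Proofs of Theorems 3, 4 and 5

**Proof of Theorem 3.** For a constant stepsize, $\Lambda_K=I_K=\varepsilon^4\sum_{k=1}^K1/k$. The two bounds follow from Theorems 1 and 2.

For the last claim, take for each $j\ge1$ the problem of Appendix D with horizon $2^j$. Subtract a constant from $h$ so that $h(0)=0$. Rescale the losses to $f_i^{(j)}(x)=j^{-2}f_i(jx)$ and the initial point to $x_0/j$. This preserves $L$ and $\delta$.

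Before rescaling, $\nabla f(0)=0$ and $\nabla h(x_0)=0$. Hence $f_i^{(j)}(0)=0$ and $\|\nabla f_i^{(j)}(0)\|\le\delta/j$. The sums $\sum_jf_i^{(j)}(x^{(j)})$ are therefore well defined on the Hilbert direct sum of the spaces, and they satisfy Assumptions 1–3. The combined initial point has squared norm $\sum_jj^{-2}<\infty$.

FedRecu acts on each block separately, and every block has a nonnegative gap. At $K=2^j$, the total gap is thus at least $j^{-2}cK^{c\varepsilon^4}/(\alpha\tau K+1/L)$. Halving $c$ in the exponent proves the claim. □

**Proof of Theorem 4(a).** The constant choice
$$\eta=\min\Big\{\frac\tau{2L},\ \frac1{\delta(1+\log K)^{1/4}}\Big\}$$
is admissible and has $\Lambda_K\le1$. Theorem 1 gives the upper bound.

For the lower bound, consider any constant schedule or any nonincreasing admissible one. Since $\mathcal E_K$ is nondecreasing in $\delta$, we may assume that $\delta\le L$, at the cost of a factor of two.

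If the stepsize is a constant $\alpha\ge2/L$, identical losses $Lx^2/2$ give $\mathcal E_K\ge L/2$, which suffices. Otherwise $S_K\le2\tau K/L$. Theorem 2, applied with a sufficiently small dissimilarity, then gives $\mathcal E_K\ge cL/(\tau K)$. It remains to prove that $\mathcal E_K\ge c\delta(\log K)^{1/4}/K$.

Suppose that the stepsize is a constant $\alpha<2/L$ with $\delta\eta>8$. Take $f_1(x)=\delta x^2/2$ and $f_2=0$. Then (2) becomes
$$x_{k+1}=\Big(1-\frac{\delta\eta+1-(1-\alpha\delta)^\tau}4\Big)x_k.$$
Since $|1-\alpha\delta|\le1$, the factor is less than $-1$. Hence $\mathcal E_K\ge\delta/4$.

In the remaining cases, the schedule is nonincreasing and $\delta\eta_k\le8$. Then $\sigma_k\ge\sigma:=\sigma_K$ for all $k\le K$, and Theorem 2 gives
$$\mathcal E_K\ge\frac{c\,\delta\exp(c\sigma^4\log K)}{\sigma K+1}.$$
If $\sigma K\le1$, this is at least $c\delta/2$. If $\sigma K>1$, the inequality $e^s\ge s^{1/4}$ shows that it is at least $c\delta(\log K)^{1/4}/K$. □

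**Proof of Theorem 4(b).** The warm-up has $S_K=\bar\eta(K+1)/2$ and $\eta_k/S_{k+1}=2/(k+2)$. Therefore
$$\Lambda_K\le\frac2{K^4}\sum_{k<K}(k+1)^3\le2,$$
and Theorem 1 gives $\mathcal E_K\le C/(\bar\eta K)$.

Conversely, $1/L\le2\bar\eta$, so every admissible schedule has $S_K+1/L\le3\bar\eta K$. Theorem 2 gives $\mathcal E_K\ge c/(\bar\eta K)$. The claim follows because $1/\bar\eta=\Theta(L/\tau+\delta)$. □

**Proof of Theorem 5.** Suppose that the series converges, and take $\eta_k=\bar\eta\,\varphi(1)/\varphi(k+1)$. This schedule is admissible and nonincreasing, so $\eta_k/S_{k+1}\le1/(k+1)$. Hence
$$\Lambda_K\le\varphi(1)^4\sum_{k\ge1}\frac1{k\varphi(k)^4},\qquad S_K\ge\frac{\bar\eta\,\varphi(1)K}{\varphi(K)}.$$
Theorem 1 gives $\mathcal E_K=O(\varphi(K)/K)$.

Conversely, suppose that an admissible schedule has $\mathcal E_K=O(\varphi(K)/K)$. Since $S_K+1/L\le(K\sigma_K+2)/\delta$, Theorem 2 provides a number $A$, independent of $K$, such that
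$$\frac1{\varphi(K)}\le A\Big(\sigma_K+\frac2K\Big)e^{-cI_K}\qquad\text{for all }K\ge1.$$
Take fourth powers, divide by $K$, and use $\sigma_K^4/K=I_K-I_{K-1}$ with $I_0=0$. This yields
$$\sum_{K\ge1}\frac1{K\varphi(K)^4}\le8A^4\sum_{K\ge1}\Big((I_K-I_{K-1})e^{-4cI_K}+\frac{16}{K^5}\Big).$$
Because $I_K$ is nondecreasing, the first terms in the bracket sum to at most $\int_0^\infty e^{-4cs}\,ds$. The series therefore converges. □
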